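# MUTE: Maliciously Secure Private Mean Estimation without Online Server Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

In Prio-style systems, each client sends one report to each of a few servers, and the servers then interact to agree on which reports to add. We ask whether private mean estimation needs this agreement. We study a constant number of *silent* servers: after an offline setup that does not involve the clients, each server reads its reports and sends one message to an output party. Let $d$ be the dimension, $t$ a known bound on the number of faulty clients, and $\kappa$ the security parameter.

We prove that exact secure aggregation with silent servers needs $\Omega(td)$ bits under any cryptographic assumption, provided that clients hold no keys tied to the servers. We then give a protocol in the same model whose servers send only $(d+t)\,\mathrm{poly}(\kappa)$ bits. It estimates the mean with the asymptotic error of a trusted curator running the Gaussian mechanism, and it has guaranteed output delivery and computational differential privacy against malicious adversaries. In the random oracle model, it needs one-way functions to tolerate one corrupt server out of five, and additive homomorphic secret sharing to tolerate any fraction below one third. The main tool is a *steered mask*, a short pseudorandom mask chosen as a function of the input that it hides.

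Privacy covers the clients that complete their uploads. We show that this restriction is necessary for curator-level error in high dimension.

## 1 Introduction

*Distributed mean estimation* (DME) asks for the average of $n$ vectors in the unit ball of $\mathbb R^d$, each held by a different client. In the architecture of Prio [8], a client secret-shares its vector among a few servers and leaves. With their PRIME protocol, Bangalore, Cheu and Venkitasubramaniam [1] showed that this architecture can provide differential privacy (DP) and guaranteed output together, even when clients and fewer than a third of the servers are malicious.

The clients of these systems speak once, but the servers must coordinate. A client may send inconsistent shares or reach only some servers, and a single unmatched share makes the aggregate uniformly random. The servers therefore have to agree on whom to include. PRIME does so over a broadcast channel, at a cost of $O(nd)$ field elements for a constant number of servers. Whisper [22] makes the verification traffic depend mainly on the number of bad clients, but its servers still interact to find them.

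A non-private server has no such problem. It keeps a running sum of whatever arrives and reports $d$ numbers. This leads to our question:

> *Can servers that do not coordinate, and that each report little more than one vector, estimate a mean as privately and as robustly as a trusted curator?*

We ask for four properties.

(a) **Silence.** Each client sends one report to each server, and each server sends one message to the output party. Nothing else is sent online.

(b) **Privacy.** The joint view of the output party, the corrupt servers and the corrupt clients is differentially private.

(c) **Guaranteed, accurate output.** Whatever the corrupt clients and servers do, the error is that of a curator up to a constant factor.

(d) **Short messages.** The length of a server's message grows with $d+t$ rather than with $td$ or $nd$.

### 1.1 Our Contributions

Throughout, there is a constant number $k$ of servers, of which at most $\tau$ are corrupt. The servers may share input-independent randomness from an offline phase. A client is *faulty* if it is corrupt or its upload is incomplete. Our main result achieves all four properties.

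**Theorem 1.1 (Private DME with silent servers, informal).** *Work in the random oracle model, and assume either*

1. *one-way functions, with $k=5$ and $\tau=1$; or*
2. *one-way functions and additive homomorphic secret sharing, with $k\ge 3\tau+1$.*

*For every bound $t\ge1$ and all $\varepsilon\le1$, $\delta\le1/2$, there is a polynomial-time silent protocol in which each server sends $(d+t)\,\mathrm{poly}(\kappa)$ bits. It is $(\varepsilon,\delta)$-computationally private for every non-faulty client. With at most $t$ faulty clients and $\tau$ malicious servers, its mean-squared error is*
$$O\!\left(\frac{t^2}{n^2}+\frac{d\log(1/\delta)}{\varepsilon^2n^2}\right).$$

The first term is unavoidable even without privacy, since faulty clients can lie about their inputs. The second is the error of the Gaussian mechanism.

The usual way to build such a protocol, followed in [1], is to wrap DP around an exact secure sum. We show that an exact sum is far more expensive.

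**Theorem 1.2 (Exact aggregation, informal).** *Suppose clients hold no setup tied to the servers, such as server public keys. Consider a silent protocol that hides each input from each single server and computes exact sums of $d$-bit vectors despite $t$ incomplete uploads. Its servers send $\Omega(td)$ bits in total, under any cryptographic assumption.*

Thus Theorem 1.1 saves a factor of $\min\{t,d\}/\mathrm{poly}(\kappa)$ by allowing an error that $t$ malicious clients could cause anyway. Our last result explains why it protects only complete uploads.

**Theorem 1.3 (Incomplete uploads, informal).** *Let $\varepsilon\le1$ and $\delta\le1/n^2$. Suppose a silent protocol tolerates $t$ incomplete uploads and is private for all clients, including those, against the output party together with any one server. Then its mean-squared error is $\Omega(\min\{1,\,td/(\varepsilon^2n^2)\})$.*

**On our assumptions.** Theorem 1.1 is a result about interaction and server communication, and we make no claim of concrete efficiency. Clients prove statements about a pseudorandom generator, and the hidden constants are exponential in $k$. The bound $t$ must be fixed in advance. If it is exceeded, privacy survives but the accuracy guarantee does not. We do not know whether one-way functions suffice for $\tau\ge2$.

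### 1.2 Our Techniques

Suppose one server, the *leader*, receives $b=x+\eta$, and the *helpers* receive short keys that expand to shares of the mask $\eta$. Disagreement among the helpers is cheap to repair. They send sketches from which the output party recovers the disputed keys, at a cost of $O(t)$ keys.

The hard case is a client that reaches only the leader. Its mask is lost and $b$ stays in the sum, so $b$ must be short. An independent Gaussian mask hides $x$ only if its deviation per coordinate is about $1/\varepsilon$ or more. Then $t$ stray vectors add an error of $\sqrt{td}/\varepsilon$ to the sum, which is too much.

**Steering.** We let the mask depend on $x$. A secret seed expands to a Gaussian matrix $G\in\mathbb R^{d\times M}$ with entries of variance $16/M$, and the mask is $Gs$ for a unit vector $s$. By choosing $s$, the client can set the component of $Gs$ along $x$ to any value in $[-2,2]$, while all other components stay Gaussian. It can therefore make $x+Gs$ a centered Gaussian. The key is the seed together with $M$ numbers.

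**Limiting the damage.** A malicious client can steer too. We tie each client's matrix to its own public random string, so that any $t$ masks sum to a vector of norm $O(t+\sqrt{td/M})$ once $M\ge\kappa$. Taking $M\approx d/t$ gives error $O(t)$ and sketches of about $tM\approx d$ numbers.

**Comparison with PRIME [1].** We use the game-based notions of usefulness and privacy from [1]. Our servers add the DP noise, an option raised in Remark 3.7 there. That choice, and not a new idea, is why PRIME's error term $\tilde O(t^2d/(\varepsilon^2n^3))$ is absent. Our contribution is the removal of agreement.

## 2 Security Definition

There are $n$ clients, $k$ servers and an output party $\mathcal O$. Client $i$ holds $X_i$ in the unit ball, with coordinates in $2^{-\kappa}\mathbb Z$, and $\bar X=\frac1n\sum_iX_i$. We assume that $1\le t<n$ and $\tau\ge1$, and that $n$, $d$, $1/\varepsilon$ and $\log(1/\delta)$ are polynomially bounded in $\kappa$. In communication bounds, $\mathrm{poly}(\kappa)$ is a fixed polynomial independent of these parameters. Adversaries are static, rushing and non-uniform polynomial-time.

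**Definition 2.1 (Silent protocol).** All parties have access to a public string and a random oracle. The servers also receive correlated randomness, sampled efficiently and independently of the public setup. Each client sends one *report* to each server over a private authenticated channel. Each server then sends one message to $\mathcal O$, who outputs $\mathsf{out}$. All algorithms run in polynomial time.

**Definition 2.2 (Usefulness).** A protocol is *$\nu$-useful* if $\mathbb E\|\mathsf{out}-\bar X\|^2\le\nu$ for all inputs and all adversaries that control at most $t$ clients and $\tau$ servers.

**Definition 2.3 (Privacy).** Consider an adversary that controls $\mathcal O$, at most $\tau$ servers and any set of clients, and that outputs a bit. A protocol is *$(\varepsilon,\delta)$-IND-CDP* if, for every such adversary and all inputs $X,X'$ that differ at one non-faulty client,
$$\Pr[1\mid X]\le e^\varepsilon\Pr[1\mid X']+\delta+\mathrm{negl}(\kappa).$$

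In both definitions, a client with an incomplete upload counts as controlled by the adversary. Appendix A states the standard tools that we use.

## 3 Steered Masks

### 3.1 Building Block: Steering a Gaussian Matrix

Put $M=2\lceil\max\{d/t,\kappa\}\rceil$ and $\sigma^2=16/M$. Let $J$ be the map $(u,v)\mapsto(-v,u)$ on $\mathbb R^{M/2}\times\mathbb R^{M/2}$. It preserves norms and satisfies $Jg\perp g$.

> **Algorithm 1:** $\mathsf{Steer}(x,G)$, for $\|x\|\le1$ and $G\in\mathbb R^{d\times M}$
>
> 1. Write $x=\|x\|e$ with $e$ a unit vector, and set $g=G^{\mathsf T}e$.
> 2. Draw $\zeta\sim\mathbf N(0,\sigma^2)$ and set $a=\zeta-\|x\|$.
> 3. If $\|g\|\ge3$ and $|a|\le2$, return the unit vector
> $$s=\frac{a}{\|g\|^2}\,g+\sqrt{1-\frac{a^2}{\|g\|^2}}\;\frac{Jg}{\|g\|}.$$
> Otherwise return a fixed unit vector.

**Lemma 3.1.** *Let $G$ have independent $\mathbf N(0,\sigma^2)$ entries and let $s=\mathsf{Steer}(x,G)$. Then $x+Gs$ is within statistical distance $e^{-\Omega(M)}$ of $\mathbf N(0,\sigma^2I_d)$.*

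*Proof.* The matrix $G_\perp=(I-ee^{\mathsf T})G$ is independent of $(g,\zeta)$, and $s$ is a unit vector determined by $(g,\zeta)$. Given $(g,\zeta)$, the vector $G_\perp s$ therefore has law $\mathbf N(0,\sigma^2(I-ee^{\mathsf T}))$. Hence $b^*=\zeta e+G_\perp s$ has law exactly $\mathbf N(0,\sigma^2I_d)$.

Now $\|g\|^2$ is $16/M$ times a chi-squared variable with $M$ degrees of freedom. So $\|g\|\ge3.5$ and $|\zeta|\le1/2$, except with probability $e^{-\Omega(M)}$. In that event $\langle g,s\rangle=a$, and
$$x+Gs=(\|x\|+a)e+G_\perp s=b^*.\qquad\square$$

### 3.2 Masks from Short Seeds

Let $\mathsf{Samp}$ map a uniform bit string to a $d\times M$ matrix with independent symmetric entries in $2^{-2\kappa}\mathbb Z$. It inverts the distribution function of $\mathbf N(0,\sigma^2)$ on $O(\kappa)$ bits per entry and rounds toward zero. Each entry can be coupled with a true Gaussian so that it is never larger in absolute value, and so that the two differ by $O(2^{-2\kappa})$ except with negligible probability.

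The public setup contains a uniform string $\rho_i$ for each client $i$, read from the oracle. For a seed $z\in\{0,1\}^\kappa$, define
$$G_i(z)=\mathsf{Samp}(\rho_i\oplus\mathsf{PRG}(z)).$$
A *legal mask for client $i$* is a vector $G_i(z)s$ with $s\in(2^{-2\kappa}\mathbb Z)^M$ and $\|s\|\le2$.

To mask $x$, client $i$ draws $z$ and computes $s=\mathsf{Steer}(x,G_i(z))$ to precision $2^{-2\kappa}$. It sets $\eta=G_i(z)s$, and obtains $b$ by rounding $x+\eta$ to the grid $(2^{-\kappa}\mathbb Z)^d$. Thus $\eta$ is legal and
$$\|b-\eta-x\|\le2^{-\kappa}\sqrt d.\tag{1}$$

**Lemma 3.2 (Hiding).** *Given the public setup, the distributions of $b$ for any two inputs are computationally indistinguishable.*

*Proof.* Replace $\mathsf{PRG}(z)$ by a uniform string, and couple the resulting matrix with a Gaussian one. The formula for $s$ is $O(1)$-Lipschitz in $(g,a)$ near every point with $\|g\|\ge3.5$ and $|a|\le3/2$. So, except with negligible probability, $x+\eta$ is within $\vartheta=\kappa^{O(1)}2^{-2\kappa}$ of the vector $b^*$ from Lemma 3.1.

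The probability that some coordinate of $b^*$ lies within $\vartheta$ of a rounding boundary is $O(d\vartheta2^\kappa)$, which is negligible. Hence $b$ is statistically close to the rounding of $b^*$, whose law does not depend on $x$. $\square$

**Lemma 3.3 (Legal masks have short sums).** *There is an absolute constant $C$ such that the following holds, except with negligible probability over the setup. For every set $T$ of at most $t$ clients and all legal masks $(\eta_i)_{i\in T}$, we have $\|\sum_{i\in T}\eta_i\|\le Ct$.*

*Proof.* Zero is a legal mask, so assume $|T|=t$. Fix $T$ and the seeds. The matrix $\mathbf G=[G_i(z_i)]_{i\in T}$ has size $d\times tM$. Its entries are independent and centered, with subgaussian norm $O(\sigma)$. By Fact A.1,
$$\|\mathbf G\|=O\big(\sigma(\sqrt d+\sqrt{tM}+\sqrt{3t\kappa})\big)=O(\sqrt t),$$
except with probability $2e^{-3t\kappa}$. The last step uses $tM\ge\max\{d,t\kappa\}$.

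There are at most $(n2^\kappa)^t\le2^{2t\kappa}$ choices of $T$ and the seeds, so the bound holds for all of them at once. The concatenation of the vectors $s_i$ has norm at most $2\sqrt t$, and the claim follows. $\square$

### 3.3 Sharing a Mask

An *instance* consists of one leader and a set of at least $3\tau+1$ helpers. Below, $A$ ranges over the sets of $\tau$ helpers, and helper $j$ *holds* $A$ if $j\notin A$. Sums are taken in the group $\mathbb G=(2^{-4\kappa}\mathbb Z/2^\kappa\mathbb Z)^d$. The client produces keys $(w_A)$ such that
$$\sum_A\mathsf{Eval}_i(A,w_A)=\eta,$$
and gives $w_A$ to the holders of $A$. We use one of two schemes.

**Scheme 1 ($k=5$, $\tau=1$).** The helpers are the four servers other than the leader. Split $s=\sum_As_A$ into uniform additive shares in $(2^{-2\kappa}\mathbb Z/2^{3\kappa}\mathbb Z)^M$. Set $w_A=(z,s_A)$ and $\mathsf{Eval}_i(A,w_A)=G_i(z)s_A$, which is well defined in $\mathbb G$. Keys have $O(\kappa M)$ bits.

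**Scheme 2 ($k\ge3\tau+1$).** All servers are helpers, including the leader. The keys are homomorphic shares of $(z,s)$, and $\mathsf{Eval}_i$ evaluates the circuit $(z,s)\mapsto G_i(z)s$. Keys have $M\,\mathrm{poly}(\kappa)$ bits.

**Lemma 3.4.** *Fix a set of at most $\tau$ servers. The keys that they hold, together with $b$ if the set contains the leader, computationally hide $x$.*

*Proof.* In Scheme 1, a helper sees $z$ and three of four additive shares, which are independent of $x$. The leader sees only $b$, and Lemma 3.2 applies.

In Scheme 2, the set misses $w_A$ for any $A$ that contains it. Its keys can therefore be replaced by shares of the zero string. Lemma 3.2 then applies. $\square$

## 4 Private Mean Estimation with Silent Servers

### 4.1 The Protocol

Let $\varsigma^2=16(2\tau+1)\ln(1/\delta)/\varepsilon^2$. We write $\mathsf{sk}$ for the linear set sketch of Fact A.3.

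> **Protocol $\Pi_{\mathsf{MUTE}}$.** Run $2\tau+1$ instances of the following in parallel, with distinct leaders and independent randomness.
>
> **Offline.** For each $A$, the holders of $A$ receive a uniform pad $R_A\in\mathbb G$ and a discrete Gaussian $Z_A$ on $(2^{-4\kappa}\mathbb Z)^d$ with parameter $\varsigma$. The leader receives $R=\sum_AR_A$. Each pair $\{j,j'\}$ of helpers receives a uniform sketch pad $P_{\{j,j'\}}$.
>
> **Client $i$.** Compute $b_i$, $\eta_i$ and keys $(w_{i,A})$ as in Section 3. Commit to each key, and let $c$ be the tuple of commitments.
> - Send the leader $b_i$, with a zero-knowledge proof that it is within distance 2 of a legal mask for $i$.
> - Send each helper $c$ and the keys that it holds, with their openings. Add a zero-knowledge proof that the evaluations of the committed keys sum to a legal mask for $i$.
>
> **Leader.** Accept the reports with valid proofs. Send $\mathcal O$ the vector $B=R+\sum_{i\text{ accepted}}b_i$.
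>
> **Helper $j$.** Accept the reports with valid proofs and openings.
> - For each $A$ that $j$ holds, send $Y_{j,A}=R_A+Z_A+\sum_{i\text{ accepted}}\mathsf{Eval}_i(A,w_{i,A})$.
> - For each helper $j'\ne j$, send $K_{j,j'}=P_{\{j,j'\}}+\mathsf{sk}(U_{j,j'})$. The set $U_{j,j'}$ has one *record* for each accepted client $i$. The record consists of $i$, its tuple $c$, and its keys and openings for the sets $A$ that both $j$ and $j'$ hold.
>
> **Output party.** Decode the helpers' messages into vectors $(Y_A)$ as in Section 4.2. The estimate of the instance is the shortest representative of $B-\sum_AY_A$, or $0$ if this is undefined.
>
> Among the $2\tau+1$ estimates, choose the one that is the center of the smallest ball containing $\tau+1$ of them. Divide it by $n$, project onto the unit ball, and output the result.

### 4.2 Decoding the Helpers' Messages

For a commitment tuple $c$ of client $i$, let $E_i(c,A)$ be the evaluation of the key committed at position $A$. It is unique by binding. Put $E_i(\bot,A)=0$.

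The output party tries every set $Q$ of $2\tau+1$ helpers and uses the first one that passes the following steps.

1. **Find the disputes.** For each pair in $Q$, decode $K_{j,j'}-K_{j',j}$ into two lists, claimed to be $U_{j,j'}\setminus U_{j',j}$ and $U_{j',j}\setminus U_{j,j'}$. Each list must contain at most one record per client, and all records must be well formed with valid openings. The pair *mentions* $i$ if either list has a record of $i$.

2. **Assign labels.** For each mentioned client $i$, find labels $(c_j)_{j\in Q}$ that obey two rules. If a pair does not mention $i$, its two labels are equal. If it does, each member's label is the tuple $c$ in that member's list, or $\bot$ if the list has no record of $i$. The rules determine the labels if they can be satisfied. Let $c^*$ be the label shared by at least $\tau+1$ members, or $\bot$ if there is none.

3. **Correct the sums.** For each mentioned $i$, each $j\in Q$ with $c_j\ne c^*$, and each $A$ that $j$ holds, add $E_i(c^*,A)-E_i(c_j,A)$ to $Y_{j,A}$. The keys needed for this must appear in the lists.

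4. **Compare.** For each $A$, the corrected values $Y_{j,A}$ must be equal for all $j\in Q\setminus A$. Call the common value $Y_A$.

**Lemma 4.1.** *Suppose that at most $t$ clients are faulty and at most $\tau$ helpers are corrupt. Except with negligible probability, some $Q$ passes, and every $Q$ that passes yields*
$$Y_A=R_A+Z_A+\sum_iE_i(c^{(i)},A)\quad\text{for all }A.$$
*Here each $c^{(i)}$ is $\bot$ or a tuple that an honest helper accepted from client $i$. For a non-faulty client, it is that client's own tuple.*

*Proof.* Call the tuple that an honest helper accepted from $i$ its *true label*, with $\bot$ if it accepted none. Two honest helpers have record sets that differ only at faulty clients, hence in at most $2t$ records. Their lists are therefore decoded correctly.

*Soundness.* Suppose $Q$ passes Steps 1–3. It has at least $\tau+1$ honest members. Fix a client $i$ and consider two cases.

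- *All honest members have the same true label.* If $i$ is mentioned at all, the two rules give any two honest members equal labels. That label is then $c^*$. So no honest sum is corrected for $i$, and we take $c^{(i)}$ to be the true label. This case includes all non-faulty clients.

- *The true labels differ.* Then each honest member has an honest partner with a different true label, and their pair mentions $i$. So every honest member is assigned its true label. Any $\tau+1$ members include an honest one, so $c^*$ is $\bot$ or a true label. By binding, Step 3 replaces the contribution of $i$ to each honest sum by $E_i(c^*,A)$. We take $c^{(i)}=c^*$.

Thus every corrected honest sum has the stated form. Each set $Q\setminus A$ has at least $\tau+1$ members, so it contains an honest one. If Step 4 passes, $Y_A$ has the stated form too.

*Completeness.* There is a set $Q$ of honest helpers. It passes Steps 1 and 2 with the true labels. For Step 3, suppose $c_j\neq c^*$ and $j\notin A$.

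- If $c_j\ne\bot$, then at most $\tau$ members have label $c_j$. So at least $\tau+1$ members have another label, and one of them, $j'$, lies outside $A$. The pair $\{j,j'\}$ discloses the key for $(c_j,A)$.
- If $c^*\ne\bot$, one of the $\tau+1$ or more members with label $c^*$ lies outside $A$. Its pair with $j$ discloses the key for $(c^*,A)$.

Step 4 passes because all corrected honest sums have the same form. $\square$

### 4.3 Main Theorem

**Theorem 4.2 (Main Theorem).** *Let $\varepsilon\le1$ and $\delta\le1/2$. Under either assumption of Theorem 1.1, in the random oracle model, $\Pi_{\mathsf{MUTE}}$ with the corresponding scheme is a silent protocol with these properties.*

1. *It is $\nu$-useful with $\nu=O\big(t^2/n^2+d\log(1/\delta)/(\varepsilon^2n^2)\big)$.*
2. *It is $(\varepsilon,\delta)$-IND-CDP for non-faulty clients.*
3. *Each server sends $O(\kappa d+\kappa^2t)$ bits with Scheme 1, and $(d+t)\,\mathrm{poly}(\kappa)$ bits with Scheme 2.*

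*Proof.* *Usefulness.* The error is never more than 2, so we may ignore events of negligible probability. Let $H$ be the set of non-faulty clients, and consider an instance with an honest leader. By Lemma 4.1 and the soundness of the proofs,
$$B-\sum_AY_A=\sum_{i\in H}(b_i-\eta_i)+\sum_{i\in T_1}b_i-\sum_{i\in T_2}\eta_i-\sum_AZ_A .$$
Here $T_1$ and $T_2$ are sets of faulty clients. Each $b_i$ with $i\in T_1$ is within 2 of a legal mask, and each $\eta_i$ with $i\in T_2$ is a legal mask.

By Lemma 3.3, the two middle sums have norm at most $(C+2)t$ and $Ct$. By (1), the first sum is within $t+1$ of $n\bar X$. The right side has norm below $2^{\kappa-1}$ except with negligible probability, so there is no wrap-around. The estimate is therefore within
$$(2C+4)t+\Big\|\sum_AZ_A\Big\|$$
of $n\bar X$. Let $D$ be the maximum of this quantity over all instances. Then $\mathbb ED^2=O(t^2+d\varsigma^2)$ by Fact A.2.

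At least $\tau+1$ instances have honest leaders, and their estimates lie within $D$ of $n\bar X$. So the ball chosen by $\mathcal O$ has radius at most $2D$. It contains $\tau+1$ estimates, one of which comes from an honest leader. Its center is thus within $3D$ of $n\bar X$. Projection does not increase the error, which proves part 1.

*Privacy.* Appendix C simulates the adversary's view from one noisy sum of the non-faulty inputs per instance.

*Communication.* A server sends a constant number of elements of $\mathbb G$, each of $5\kappa d$ bits, and a constant number of sketches. A sketch is as long as $O(t)$ records. A record has $O(\kappa M+\kappa^2)$ bits in Scheme 1 and $M\,\mathrm{poly}(\kappa)$ bits in Scheme 2. Finally, $tM=O(d+t\kappa)$. $\square$

**Remark 4.3 (Streaming).** Every server message is a sum of per-report terms. A server can thus discard each report after reading it. Between reports it stores only its current message and $n$ bits to detect repeated senders.

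## 5 Lower Bounds for Silent Servers

### 5.1 Exact Aggregation

Call a silent protocol an *exact aggregator* for $\{0,1\}^d$ if it has two properties.

- Each single report computationally hides the client's input.
- Suppose all parties follow the protocol, except that at most $t$ uploads are incomplete. Then with probability at least $9/10$, the output is $\sum_{i\in I}X_i$ for some set $I$ that contains every client with a complete upload.

**Theorem 5.1.** *If server $j$ of an exact aggregator sends $L_j$ bits, then for all large $\kappa$,*
$$\sum_{j=1}^kL_j\ge\frac tk\Big(\frac{4d}5-1\Big).$$

*Proof.* Let $u=\lfloor t/k\rfloor$. Choose, uniformly at random, disjoint sets $T_1,\dots,T_k$ of $u$ clients each and one further client $i$. Let $H$ consist of the remaining clients. The clients in $T_j$ reach only server $j$, and those in $H\cup\{i\}$ reach every server. All inputs are independent and uniform.

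Fix these sets for now. If the clients in $\bigcup_jT_j$ had input $0$, the output would equal $\sum_{l\in H\cup\{i\}}X_l$ with probability at least $9/10$. Change their inputs to uniform ones, one client at a time. Each change affects a single report. The rest of the execution, including the servers' randomness, can be sampled efficiently from the public setup. So, by hiding, the equality still holds with probability at least $4/5$.

Let $V_l$ be the input and coins of client $l$, and let $m_j$ be the message of server $j$. Let $W$ consist of the oracle, the whole setup, the coins of the servers and $\mathcal O$, and $(V_l)_{l\in H}$. From $W$ and the messages one recovers $X_i$ with probability at least $4/5$. By Fano's inequality,
$$\frac{4d}5-1\le I(V_i;m_1,\dots,m_k\mid W)\le\sum_jI(V_i;m_j\mid W).\tag{2}$$
The second inequality holds because the messages are independent given $(W,V_i)$: the remaining randomness of $m_j$ comes from $T_j$, and these sets are disjoint.

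Now fix $j$, and condition only on $H$ and on $S=T_j\cup\{i\}$. Server $j$ hears from exactly $H\cup S$. So $m_j$ is the same function of $W$ and $(V_l)_{l\in S}$, whichever member of $S$ is $i$. Since the $V_l$ are independent given $W$,
$$\sum_{l\in S}I(V_l;m_j\mid W)\le I\big((V_l)_{l\in S};m_j\mid W\big)\le L_j .$$
The client $i$ is uniform in $S$, so the $j$-th term of (2) is at most $L_j/(u+1)$ on average. Averaging (2) and using $u+1\ge t/k$ proves the theorem. $\square$

The proof also applies when $m_j$ is the memory of server $j$ after it has read its reports. So servers that do not communicate during collection must store $\Omega(td)$ bits to compute an exact sum, however much they interact afterwards.

The bound is tight up to $\mathrm{poly}(\kappa)$ for $k\ge3\tau+1$. In our protocol, drop the leader and the noise, and choose pads with $\sum_AR_A=0$. Let the keys be additive shares of $X_i$, proved to sum to a valid input. Lemma 4.1 then gives an exact aggregator with $td\,\mathrm{poly}(\kappa)$ bits.

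### 5.2 Privacy for Incomplete Uploads

When an upload is incomplete, our decoder may disclose that client's keys. No silent protocol can protect such clients without paying in accuracy.

**Theorem 5.2.** *Let $\varepsilon\le1$ and $\delta\le1/n^2$. Consider the executions of a silent protocol in which all parties follow the protocol, except that at most $t$ uploads are incomplete. Suppose that in each of them, and for all inputs in the unit ball,*

- *the mean-squared error is at most $\nu$; and*
- *the joint view of $\mathcal O$ and any one server is $(\varepsilon,\delta)$-IND-CDP for every client.*

*Then $\nu=\Omega\big(k^{-3}\min\{1,\,td/(\varepsilon^2n^2)\}\big)$.*

As a report reaches more and more servers, its influence on the output rises from zero to full, so some server is pivotal. That server can recompute its message on many subsets of its reports and mount a tracing attack. Appendix D gives the proof.

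## A Preliminaries

**Fact A.1** ([24, Theorem 4.4.5]). If an $a\times b$ matrix has independent centered entries of subgaussian norm at most $K$, then its operator norm is $O(K(\sqrt a+\sqrt b+u))$ with probability at least $1-2e^{-u^2}$.

**Fact A.2** ([4, 3]). Let $Z$ be a discrete Gaussian with parameter $\varsigma$ on a scaled integer lattice. Its coordinates have variance at most $\varsigma^2$. For a lattice vector $v$, the Rényi divergence of order $\alpha\ge1$ between $Z+v$ and $Z$ is at most $\alpha\|v\|^2/(2\varsigma^2)$. A mechanism whose divergences on neighboring inputs are at most $\alpha\varrho$ for all $\alpha>1$ is $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-DP.

**Fact A.3** (Set reconciliation, cf. [20]). Encode records as nonzero elements of a field of odd characteristic, and let $\mathsf{sk}(U)=(\sum_{u\in U}u^r)_{r=1}^{4t}$. If $U$ and $U'$ differ in at most $2t$ elements, then $U\setminus U'$ and $U'\setminus U$ can be computed from $\mathsf{sk}(U)-\mathsf{sk}(U')$ in randomized polynomial time. This is Reed–Solomon syndrome decoding with at most $2t$ errors, each equal to $\pm1$.

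**Cryptographic tools.** One-way functions give a generator $\mathsf{PRG}$ of any polynomial stretch. We take a pseudorandom function in counter mode, so that its depth is a fixed polynomial in $\kappa$.

They also give a statistically binding, computationally hiding commitment with a public random string [21]. By committing to a seed and padding the message with its expansion, an $L$-bit message gets a commitment and an opening of $O(L+\kappa^2)$ bits.

In the random oracle model, every NP language has an adaptively sound, multi-theorem non-interactive zero-knowledge argument [16, 13]. Our statements contain $\rho_i$ explicitly and do not refer to the oracle.

**Homomorphic secret sharing.** Scheme 2 assumes the following primitive, for a constant number $N$ of keys. A string $y$ is split into $N$ keys of $|y|\,\mathrm{poly}(\kappa)$ bits each, any $N-1$ of which computationally hide $y$. For every polynomial-size circuit $f$ of a fixed polynomial depth with outputs in $\mathbb G$, deterministic local evaluations of the keys sum to $f(y)$, except with negligible probability. See [9, 2] for constructions of additive homomorphic secret sharing for circuits from learning with errors.

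## B Related Work

**Aggregation with little interaction.** Prio [8], PRIME [1], Whisper [22] and TAPAS [18] all have their servers communicate about the reports. Ishai, Kushilevitz and Paskin [17] use our message pattern for general functions. They tolerate one corrupt client and fewer than a third of the servers, with communication that grows with the circuit size. Our replicated shares with pairwise consistency checks follow their approach. Two-round protocols with guaranteed output do not exist for general functions once two parties are corrupt [14]. Cheu and Yan [7] prove sample lower bounds for non-interactive multi-server DP against large, unbounded coalitions.

**Short masks.** Talwar [23] shares vectors using independent Gaussian masks, whose size is dictated by the privacy parameters. Making a short masked value independent of a secret is familiar from rejection sampling in lattice signatures [19]. Choosing a pseudorandom seed as a function of the input appears in [12]. Steering has a similar aim, but it shifts the mask by many standard deviations in one step. The construction $\rho_i\oplus\mathsf{PRG}(z)$, with a union bound over seeds, is borrowed from Naor [21]. Limiting manipulation through client-specific public randomness is due to Cheu, Smith and Ullman [6]. The idea that approximation can reduce the communication of secure computation goes back to [11].

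**Dropouts.** The single-server protocols of [5, 25] have error that grows with the number of dropouts, and [25] proves optimality within a class of correlated Gaussian mechanisms. Theorem 5.2 covers all protocols and any number of servers. Its proof combines fingerprinting [10] with the residual-function attack of [15].

## C Proof of Privacy in Theorem 4.2

Fix an instance, and let $H$ be the set of non-faulty clients. Except with negligible probability, all honest servers accept their reports. Let $\mathcal U$ be the family of sets $A$ that contain every corrupt helper. It is nonempty, and no corrupt server holds any $A\in\mathcal U$. Fix $A_0\in\mathcal U$.

**Step 1: the honest servers reveal one sum.** The adversary chooses the faulty clients' reports, so their contributions to all honest messages can be computed from its view. These contributions enter additively, and we subtract them. What remains is as follows.

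*Sketches.* If $j$ and $j'$ are both honest, then $K_{j,j'}$ and $K_{j',j}$ reduce to the same value, which their pad makes uniform. If $j'$ is corrupt, then it knows the pad and every remaining record in $U_{j,j'}$.

*Sums.* All honest holders of $A$ are left with the same vector $Y_A^\circ$, and the leader is left with $B^\circ$, where
$$Y^\circ_A=R_A+Z_A+\sum_{i\in H}\mathsf{Eval}_i(A,w_{i,A}),\qquad B^\circ=R+\sum_{i\in H}b_i.$$
The adversary can compute $Y_A^\circ$ for $A\notin\mathcal U$. Define
$$\Sigma=B^\circ-\sum_AY_A^\circ=\sum_{i\in H}(b_i-\eta_i)-\sum_AZ_A.\tag{3}$$

If the leader is honest, the pads $(R_A)_{A\in\mathcal U}$ are uniform and independent of everything else that the adversary knows. So $(Y_A^\circ)_{A\in\mathcal U}$ is uniform, and $B^\circ$ is determined by (3).

If the leader is corrupt, the adversary knows $B^\circ$, and those pads are uniform subject to a known sum. So $(Y_A^\circ)_{A\in\mathcal U}$ is uniform subject to (3).

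In both cases, the honest servers' messages can be sampled from $\Sigma$ and the rest of the adversary's view.

**Step 2: removing the rounding error.** By (1), $\sum_{i\in H}(b_i-\eta_i)$ differs from $\sum_{i\in H}X_i$ by a lattice vector of negligible norm. After Step 1, $Z_{A_0}$ appears only in $\Sigma$ and is independent of that vector. By Fact A.2 and Pinsker's inequality, we may delete the difference at negligible statistical cost. Now $\Sigma$ is computed from
$$\Sigma_0=\sum_{i\in H}X_i-Z_{A_0}$$
and from noise vectors that the simulator samples itself.

**Step 3: the reports reveal nothing.** Simulate the zero-knowledge proofs of the clients in $H$. Replace their commitments at the positions $A\in\mathcal U$, which are never opened to the adversary, by commitments to zeros. Their reports to corrupt servers now depend only on the data in Lemma 3.4. One client at a time, replace that data by data for the input $0$.

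Apply these steps to all $2\tau+1$ instances. The view is then computationally indistinguishable from a post-processing of $2\tau+1$ independently noised copies of $\sum_{i\in H}X_i$. This sum has sensitivity 2, so Fact A.2 applies with
$$\varrho=\frac{2(2\tau+1)}{\varsigma^2}=\frac{\varepsilon^2}{8\ln(1/\delta)} .$$
For $\varepsilon\le1$ and $\delta\le1/2$ we have $\varrho+2\sqrt{\varrho\ln(1/\delta)}\le\varepsilon$. Hence the protocol is $(\varepsilon,\delta)$-IND-CDP. $\square$

## D Proof of Theorem 5.2

Assume that the output lies in the unit ball and that $\nu\le1/12$. Absorb the negligible slack into $\delta$, so that $\delta\le2/n^2$. If $t$ clients reach no server, their inputs could all be $e$ or all be $-e$, for a unit vector $e$. Hence $\nu\ge t^2/n^2$.

Draw $\theta$ uniformly from $[-1,1]^d$ and put $\mu=\theta/\sqrt d$. Draw the inputs independently from the product distribution on $\{\pm1/\sqrt d\}^d$ with mean $\mu$. (Rounding them to the input grid has negligible effect.) Let $\xi_i=X_i-\mu$.

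For any bounded randomized function $f$ of the inputs,
$$\sum_i\mathbb E\langle f,\xi_i\rangle=2\,\mathbb E\langle f,\mu\rangle.\tag{4}$$
Indeed, given $\theta$, coordinate $a$ contributes $(1-\theta_a^2)\,\partial_{\theta_a}\mathbb E[f_a\mid\theta]/\sqrt d$ to the left side. Integration by parts gives (4).

**Lemma D.1.** *Let $v$ be a vector computed efficiently from the other clients' inputs and from a view that is private for client $i$. Then*
$$|\mathbb E\langle v,\xi_i\rangle|\le\beta\,(\mathbb E\|v\|^2)^{1/2},\qquad\beta=2\varepsilon/\sqrt d+6\sqrt\delta.$$

*Proof.* Compute $v'$ from a run in which $X_i$ is replaced by an independent copy given $\theta$. Put $T=\langle v,\xi_i\rangle$ and $T'=\langle v',\xi_i\rangle$. Then $\mathbb ET'=0$, $\mathbb ET'^2\le\mathbb E\|v\|^2/d$ and $\mathbb ET^2\le4\,\mathbb E\|v\|^2$.

Threshold tests are efficient given advice. So for $u\ge0$, privacy gives
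$$\Pr[T>u]-\Pr[T'>u]\le2\varepsilon\Pr[T'>u]+\min\{\delta,\Pr[T>u]\},$$
$$\Pr[T'<-u]-\Pr[T<-u]\le2\varepsilon\Pr[T'<-u]+\min\{\delta,\Pr[T'<-u]\}.$$
Add these and integrate over $u$, using Chebyshev's inequality and $\int_0^\infty\min\{\delta,m^2/u^2\}\,du=2m\sqrt\delta$. This bounds $\mathbb ET$ as claimed. The same argument applies to $-v$. $\square$

**The delivery pattern.** Let $p=t/(2kn)$. Give each client an independent level $\ell_i$, which equals each of $0,\dots,k-1$ with probability $p$ and equals $k$ otherwise. Client $i$ reaches servers $1,\dots,\ell_i$. Let $\mathcal E$ be the event that at most $t$ levels are below $k$. By Markov's inequality, $\Pr[\mathcal E]\ge1/2$.

Take $f=\mathsf{out}\cdot\mathbf 1_{\mathcal E}$. Since $\mathbb E\|\mu\|^2=1/3$, the right side of (4) is at least $\frac12\big(\frac23-2\sqrt{\nu/3}\big)\ge\frac16$. Put $\gamma_i(j)=\mathbb E[\langle f,\xi_i\rangle\mid\ell_i=j]$. Then $\gamma_i(0)=0$, so
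$$\frac16\le\sum_{j=1}^k\sum_i|\gamma_i(j)-\gamma_i(j-1)|.\tag{5}$$

**The attack by server $j$.** Let $U=\{i:\ell_i\in\{j-1,j\}\}$. Let $\omega$ consist of $U$ and all randomness except the levels inside $U$. Run the protocol with every client of $U$ at level $j$. The levels inside $U$ affect only server $j$. So $\mathcal O$ and server $j$ can compute the output for any choice of these levels, by rerunning server $j$ on a subset of its reports.

Let $F=(\mathsf{out}-\bar X)\mathbf 1_{\mathcal E}$, so that $\mathbb E\|F\|^2\le\nu$. For $i\in U$, put
$$\Delta_i=\mathbb E[F\mid\omega,\ell_i=j]-\mathbb E[F\mid\omega,\ell_i=j-1].$$
Given $\omega$, the levels in $U$ are independent. Each equals $j-1$ with probability $\pi=p/\Pr[i\in U]\le1/2$. Bessel's inequality gives
$$\pi(1-\pi)\sum_{i\in U}\|\Delta_i\|^2\le\mathbb E[\|F\|^2\mid\omega].$$
Taking expectations, we get $\sum_i\mathbb E[\|\Delta_i\|^2\mid i\in U]\le2\nu/p$.

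Define $v_i$ like $\Delta_i$, with two changes. Use $\bar X-X_i/n$ in place of $\bar X$, and estimate each conditional expectation from $n^2$ independent samples. Then $v_i$ is computed efficiently from the view and the other inputs. It is zero if the actual run has more than $t$ incomplete uploads, so privacy is needed only where it was assumed.

The vector $\bar X-X_i/n$ is uncorrelated with $\xi_i$, so
$$\mathbb E[\langle v_i,\xi_i\rangle\mid i\in U]=\gamma_i(j)-\gamma_i(j-1).$$
The first change moves $\Delta_i$ by at most $1/n$, and the second adds variance at most $8/n^2$. Hence
$$\sum_i\mathbb E[\|v_i\|^2\mid i\in U]\le\frac{4\nu}p+\frac{10}n\le\frac{9\nu}p,$$
where the last step uses $\nu\ge t^2/n^2$.

By Lemma D.1 and Cauchy–Schwarz, each inner sum in (5) is at most $3\beta\sqrt{n\nu/p}$. Therefore
$$\nu\ge\frac{t}{648\,k^3n^2\beta^2}.$$
Since $\beta^2=O(\varepsilon^2/d+1/n^2)$, the theorem follows. $\square$
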